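# A Cauchy Sequence Proof of the Convergence of Block-Iterative Surrogate Constraint Splitting

Claude

*Autonomous unpublished manuscript*

Abstract—**An elementary proof is given of Combettes' strong convergence theorem for the block-iterative surrogate constraint splitting method, which minimizes a strongly convex quadratic function on a Hilbert space under countably many consistent convex constraints. The hypotheses are the original ones: each constraint is revisited at bounded intervals, a longest step in each block has a weight bounded away from zero, and each constraint function has bounded subgradients on a level set of the objective that contains a feasible point. The iterates are shown to form a Cauchy sequence by means of one inequality, obtained by keeping the two multipliers of each update. No weak topology, compactness, or subsequence extraction is involved.**

## I. INTRODUCTION

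In quadratic signal recovery, the information that must be honored exactly confines a signal of a real Hilbert space $\mathcal H$ to a set

$$S=\bigcap_{i\in I}S_i,\quad\text{where}\quad S_i=\{x\in\mathcal H\mid f_i(x)\le 0\}, \tag{1}$$

and the remaining information enters a least-squares cost. The task is to

$$\text{minimize}\quad J\colon x\mapsto\sum_{j=1}^p\alpha_j\|L_jx-r_j\|_j^2\quad\text{over } S. \tag{2}$$

Combettes [5] solves (2) with an algorithm that linearizes a finite block of constraints at each iteration and then minimizes $J$ over two half-spaces. His main result [5, Thm. 16] states that, under Assumptions 1 and 3 below, the iterates $(x_n)_{n\ge0}$ converge strongly to the solution.

The proof in [5] is a reduction to the general theory of [4]. A shorter one can be assembled from the abstract forms of Haugazeau's method [8] found in [1], [3], and [6]. These arguments all pass through the weak topology: they extract weak cluster points, prove them feasible, identify them with the solution, and finally recover strong convergence.

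In this paper, we prove the same theorem without that detour. We show that, for each $n$, there are numbers $\kappa_{i,n}\ge0$, only finitely many of them nonzero, such that

$$(\forall y\in\mathcal H)\quad \|y-x_n\|_R^2\le J(y)-J(x_n)+2\sum_{i\in I}\kappa_{i,n}f_i(y), \tag{3}$$

where $\|\cdot\|_R$ is an equivalent norm. For feasible $y$ the sum can be dropped, and what remains is classical. The advantage of (3) is that $y$ need not be feasible, so that it can be a later iterate $x_m$. As $m\to+\infty$ with $n$ fixed, the constraint violations vanish and the Cauchy property follows.

Section II describes the setting and the algorithm, and Section III reviews earlier arguments. The new argument is laid out in Section IV, and Section V contains closing remarks. Complete proofs are collected in the Appendix. They use no result of [4] or [5].

## II. NOTATION, ASSUMPTIONS, AND ALGORITHM

### A. Notation

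The scalar product and the norm of $\mathcal H\neq\{0\}$ are written $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$. For a convex function $f\colon\mathcal H\to\mathbb R$, the relation $t\in\partial f(x)$ means that

$$(\forall y\in\mathcal H)\quad f(x)+\langle y-x\mid t\rangle\le f(y). \tag{4}$$

We take for granted two textbook facts, both needed merely to write down the algorithm: a continuous convex function has a subgradient at every point, and a bounded, self-adjoint, strongly positive operator has a bounded inverse.

### B. Assumptions on the problem

**Assumption 1**

i) *For $1\le j\le p$, $L_j$ is a bounded linear operator from $\mathcal H$ to a real Hilbert space $(\mathcal H_j,\|\cdot\|_j)$, $r_j\in\mathcal H_j$, and $\alpha_j>0$. Moreover, $TL_1=\mathrm{Id}$ for some bounded linear operator $T$.*

ii) *$I$ is nonempty and at most countable, each $f_i\colon\mathcal H\to\mathbb R$ is continuous and convex, and $S\ne\emptyset$.*

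Put $R=\sum_{j=1}^p\alpha_jL_j^*L_j$. Since $\alpha_1\|x\|^2\le\|T\|^2\langle Rx\mid x\rangle$, this bounded self-adjoint operator is strongly positive. Hence $\langle x\mid y\rangle_R=\langle Rx\mid y\rangle$ is a scalar product whose norm $\|\cdot\|_R$ is equivalent to $\|\cdot\|$. Expanding the squares in (2) gives

$$J(y)=J(r)+\|y-r\|_R^2,\quad\text{where}\quad r=R^{-1}\sum_{j=1}^p\alpha_jL_j^*r_j. \tag{5}$$

Thus, minimizing $J$ over a set is the same as projecting $r$ onto it in the norm $\|\cdot\|_R$. Furthermore, for all $x$ and $y$ in $\mathcal H$,

$$\|y-x\|_R^2=J(y)-J(x)+2\langle y-x\mid r-x\rangle_R. \tag{6}$$

### C. The algorithm

**Algorithm 2** [5, Algorithm 14] *Let $\varepsilon\in\,]0,1[$ and $x_0=r$. For $n=0,1,\ldots$, do the following.*

① *Select a nonempty finite block $I_n\subset I$ and nonnegative weights $(\omega_{i,n})_{i\in I_n}$ with sum $1$.*

② *For $i\in I_n$, select $t_{i,n}\in\partial f_i(x_n)$ and put $a_{i,n}=c_{i,n}t_{i,n}$, where*

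$$c_{i,n}=\begin{cases}f_i(x_n)/\|t_{i,n}\|^2,&\text{if } f_i(x_n)>0;\\ 0,&\text{otherwise.}\end{cases} \tag{7}$$

③ *Put $u_n=\sum_{i\in I_n}\omega_{i,n}a_{i,n}$, $\sigma_n=\sum_{i\in I_n}\omega_{i,n}\|a_{i,n}\|^2$, and*

$$\Lambda_n=\begin{cases}\sigma_n/\langle R^{-1}u_n\mid u_n\rangle,&\text{if } x_n\notin\bigcap_{i\in I_n}S_i;\\ 1/\|R^{-1}\|,&\text{otherwise.}\end{cases} \tag{8}$$

*Select $\lambda_n\in[\varepsilon\Lambda_n,\Lambda_n]$ and put $z_n=x_n-\lambda_nR^{-1}u_n$.*

④ *Let $x_{n+1}$ be the minimizer of $J$ over $D_n\cap H_n$, where $D_n=\{g_n\le0\}$, $H_n=\{h_n\le0\}$, and*

$$g_n(y)=\langle y-x_n\mid r-x_n\rangle_R,\qquad h_n(y)=\langle y-z_n\mid x_n-z_n\rangle_R. \tag{9}$$

In the notation of [5], $x_n-a_{i,n}$ is the subgradient projection $p_{i,n}$, $\Lambda_n$ is $L_n$, and $x_{n+1}$ is $Q^R(x_0,x_n,z_n)$. The next conditions are those of [5, Assumption 15].

**Assumption 3**

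i) *Each $i\in I$ has an integer $M_i\ge1$ such that $i\in I_n\cup\cdots\cup I_{n+M_i-1}$ for all $n$.*

ii) *For some $\delta\in\,]0,1[$ and all $n$, at least one index $j\in I_n$ that maximizes $\|a_{j,n}\|$ has $\omega_{j,n}\ge\delta$.*

iii) *For some $z\in S$ and all $i\in I$, the number $K_i=\sup\{\|t\|\mid t\in\partial f_i(x),\ J(x)\le J(z)\}$ is finite.*

## III. EXISTING CONVERGENCE PROOFS

### A. Weak cluster points

The update in Step ④ is due to Haugazeau [8]. Its analysis was put in abstract form in [3] and [4], and the most compact version known to us is [1, Prop. 2.1]. The same pattern is followed in [6, Sec. 4.3] and in the recent stochastic extension [11, Thm. 3.1]. For Algorithm 2, it has four stages.

1. Prove that $S\subset D_n\cap H_n$. Deduce that the iterates are bounded and that $x_{n+1}-x_n\to0$ and $z_n-x_n\to0$.
2. Bound the violation of the constraints of block $I_n$ in terms of $z_n-x_n$.
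3. Take a weakly convergent subsequence, shift it to the times at which a given constraint is used, and invoke the weak lower semicontinuity of $f_i$ to prove that its limit is feasible.
4. Identify this limit with the projection of $r$ onto $S$ by the weak lower semicontinuity of the norm. Deduce weak convergence of the whole sequence from weak sequential compactness, and then strong convergence from the Kadec–Klee property.

### B. Nested outer approximations

If every cut is kept, as in the shrinking projection method of [14], the outer approximations are nested and $x_m\in D_n$ for all $m\ge n$. Then (6) shows at once that a bounded orbit is Cauchy. This argument of Bauschke, Chen, and Wang [2, Lemma 1.2] is the closest precedent for ours.

It does not apply to Algorithm 2, which discards its cuts. For example, let $J=\|\cdot\|^2$ on $\mathbb R^2$, and use the constraints $1-\xi_1\le0$, $1-\xi_2\le0$, and $2-\xi_2\le0$ one at a time with $\lambda_n=1$. Then $x_1=(1,0)$, $x_2=(1,1)$, and $x_3=(0,2)\notin D_1$. Inequality (3) supplies a substitute for the missing inclusion.

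### C. Aggregation and related ideas

Summarizing old cuts by a combination weighted with multipliers is a familiar device in bundle methods [10]. Dual sequences for a related finite-dimensional row-action method were studied by Iusem and Svaiter [9]. Pang [12] regards $D_n$ as an aggregate half-space and derives rates in finite dimension under an additional error bound. In another direction, proof mining has removed weak compactness from the analyses of Halpern-type iterations [7] and of Dykstra's algorithm [13].

We borrow the idea of aggregation and the final Cauchy estimate from these works and from [2]. The step that we have not seen elsewhere is to evaluate the aggregated inequality at later iterates, which makes the Cauchy estimate available without nestedness or an error bound.

## IV. PROPOSED CONVERGENCE PROOF

Assumptions 1 and 3 are in force throughout this section.

### A. Multiplier construction

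We begin with the new cut. It is majorized by a nonnegative combination of the constraint functions, and its distance from $x_n$ controls the violations in the block.

**Lemma 4** (See Appendix) *Given $x_n$, Steps ② and ③ are well defined, $\lambda_n>0$, and*

$$(\forall y\in\mathcal H)\quad h_n(y)\le\lambda_n\sum_{i\in I_n}\omega_{i,n}c_{i,n}f_i(y), \tag{10}$$

$$(\forall y\in H_n)(\forall i\in I_n)\quad \varepsilon\delta f_i(x_n)\le\|t_{i,n}\|\,\|y-x_n\|. \tag{11}$$

The next statement is just the Lagrange multiplier rule for the two affine constraints of Step ④. We verify it by exhibiting the multipliers, which also reproduces Haugazeau's closed form for the update [8], [5, Eq. (19)].

**Lemma 5** (See Appendix) *If $D_n\cap H_n\ne\emptyset$, then $x_{n+1}$ exists, is unique, and*

$$g_{n+1}=\beta_ng_n+\gamma_nh_n\quad\text{for some }\beta_n\ge0\text{ and }\gamma_n\ge0. \tag{12}$$

Since $g_0=0$, it follows from (12) that every $g_n$ inherits a majorization of type (10).

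**Proposition 6** (See Appendix) *Algorithm 2 produces an infinite sequence. For each $n$, there is a finitely supported family $(\kappa_{i,n})_{i\in I}$ in $[0,+\infty[$ such that*

$$g_n\le\sum_{i\in I}\kappa_{i,n}f_i\quad\text{on }\mathcal H. \tag{13}$$

*Equivalently, (3) holds.*

### B. Convergence

We can now recover [5, Thm. 16].

**Theorem 7** (See Appendix) *Under Assumptions 1 and 3, Problem (2) has exactly one solution $\overline x$, and every sequence $(x_n)_{n\ge0}$ produced by Algorithm 2 satisfies $\|x_n-\overline x\|\to0$.*

### C. Discussion

The proof compares with that of Section III-A as follows.

- The monotonicity of $(J(x_n))_{n\ge0}$ and the estimate of the depth of the cut are common to both proofs. Here, (11) goes directly from the violations to $x_{n+1}-x_n$, so neither an estimate of $z_n-x_n$ nor a uniform lower bound on $\Lambda_n$ is needed.
- Stages 3 and 4, with all the theorems on the weak topology that they call for, are replaced by the two lines (17) and (18). The only addition is (12), and it comes from the computation that is needed anyway to carry out Step ④.
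- The projection theorem for $S$ is not used. Existence and uniqueness of $\overline x$ come out of the argument.
- The proof also yields dual information. By (3) and the feasibility of $\overline x$,
$$J(x_n)\le\inf_{y\in\mathcal H}\Big(J(y)+2\sum_{i\in I}\kappa_{i,n}f_i(y)\Big)\le J(\overline x).$$
Since $J(x_n)\to J(\overline x)$, the families $(2\kappa_{i,n})_{i\in I}$ form a maximizing sequence for the Lagrangian dual of (2).

This comparison concerns Theorem 7. The frameworks of [1], [3], and [4] also cover other problems, about which we make no claim.

## V. CONCLUSION

Although the surrogate constraint splitting method discards its cuts, each half-space $D_n$ is defined by a function lying below a finite nonnegative combination of the constraint functions. Later iterates therefore satisfy its defining inequality asymptotically. Under the original hypotheses of [5], this observation reduces strong convergence to the completeness of the signal space.

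## APPENDIX A – PROOFS

*Proof of Lemma 4:* We omit the index $n$ from $t_{i,n}$, $c_{i,n}$, $a_{i,n}$, and $\omega_{i,n}$. If $f_i(x_n)>0$, then (4) with $y\in S$ gives $t_i\ne0$, so (7) makes sense. In both cases of (7), $\|a_i\|^2=c_if_i(x_n)$. Multiplying the subgradient inequality for $f_i$ at $x_n$ by $\omega_ic_i\ge0$ and summing, we get

$$(\forall y\in\mathcal H)\quad \sigma_n+\langle y-x_n\mid u_n\rangle\le\sum_{i\in I_n}\omega_ic_if_i(y). \tag{14}$$

Let $\tau=\max_{i\in I_n}\|a_i\|$. Then $\|u_n\|\le\tau$ and, by Assumption 3ii), $\sigma_n\ge\delta\tau^2$. If $x_n$ violates a constraint of the block, then $\sigma_n>0$, and (14) with $y\in S$ forces $u_n\ne0$. Otherwise $u_n=0$ and $\sigma_n=0$. In either case, $\Lambda_n$ is a well-defined positive number and $\Lambda_n\langle R^{-1}u_n\mid u_n\rangle=\sigma_n$. Substituting $z_n=x_n-\lambda_nR^{-1}u_n$ in (9) therefore gives

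$$h_n(y)=\lambda_n\big(\theta\sigma_n+\langle y-x_n\mid u_n\rangle\big),\quad\text{where}\quad\theta=\lambda_n/\Lambda_n\in[\varepsilon,1]. \tag{15}$$

Since $\theta\le1$, (14) yields (10). Since $\theta\ge\varepsilon$, every $y\in H_n$ satisfies

$$\varepsilon\delta\tau^2\le\theta\sigma_n\le\langle x_n-y\mid u_n\rangle\le\tau\|y-x_n\|.$$

Hence $\varepsilon\delta\tau\le\|y-x_n\|$. As $f_i(x_n)\le\|t_i\|\,\|a_i\|\le\|t_i\|\tau$ by (7), we obtain (11). ∎

*Proof of Lemma 5:* Put $b=r-x_n$, $e=x_n-z_n$, $\mu=\|b\|_R^2$, $\nu=\|e\|_R^2$, $\pi=\langle b\mid e\rangle_R$, and $\rho=\mu\nu-\pi^2\ge0$. At a point $w=r-\beta b-\gamma e$,

$$g_n(w)=(1-\beta)\mu-\gamma\pi\quad\text{and}\quad h_n(w)=(1-\beta)\pi+(1-\gamma)\nu.$$

Choose $\beta$ and $\gamma$ from the following table.

| Case | $\beta$ | $\gamma$ | $g_n(w)$ | $h_n(w)$ |
|---|---|---|---|---|
| $\nu=0$ | $1$ | $0$ | $0$ | $0$ |
| $\nu>0,\ \pi\nu\ge\rho$ | $0$ | $1+\pi/\nu$ | $\rho/\nu-\pi$ | $0$ |
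| $\nu>0,\ \pi\nu<\rho$ | $1-\pi\nu/\rho$ | $\mu\nu/\rho$ | $0$ | $0$ |

In the last row $\rho>0$. Indeed, $\rho=0$ would give $\pi<0$ and $b=(\pi/\nu)e$, so that $g_n=(\pi/\nu)h_n-\pi>0$ on $H_n$, contrary to $D_n\cap H_n\neq\emptyset$.

In every row, $\beta\ge0$, $\gamma\ge0$, $w\in D_n\cap H_n$, and $\beta g_n(w)=\gamma h_n(w)=0$. Thus, for all $y\in\mathcal H$,

$$\begin{aligned}\langle y-w\mid r-w\rangle_R&=\beta\big(g_n(y)-g_n(w)\big)+\gamma\big(h_n(y)-h_n(w)\big)\\&=\beta g_n(y)+\gamma h_n(y).\end{aligned} \tag{16}$$

By (6), $J(y)\ge J(w)+\|y-w\|_R^2$ for all $y\in D_n\cap H_n$. So $w$ is the unique minimizer $x_{n+1}$, and (16) is (12). ∎

*Proof of Proposition 6:* As $g_0=0$, take $\kappa_{i,0}=0$. Suppose that $x_n$ is defined and that (13) holds. By (13) and (10), $g_n$ and $h_n$ are each majorized by a finite nonnegative combination of the $f_i$. In particular, $\emptyset\ne S\subset D_n\cap H_n$. By Lemma 5, $x_{n+1}$ is defined and $g_{n+1}=\beta_ng_n+\gamma_nh_n$ is majorized by such a combination as well. This completes the induction. The equivalence with (3) is (6) with $x=x_n$. ∎

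*Proof of Theorem 7:* Taking for $y$ in (3) the point $z$ of Assumption 3iii) gives $J(x_n)\le J(z)$ for all $n$. Since $g_n(x_{n+1})\le0$, (6) gives $\|x_{n+1}-x_n\|_R^2\le J(x_{n+1})-J(x_n)$. Hence $J(x_n)$ increases to a finite limit $\ell$, and $s_n=\|x_{n+1}-x_n\|\to0$.

Fix $i\in I$. Given $m$, choose $k\in\{m,\ldots,m+M_i-1\}$ with $i\in I_k$. The subgradients of $f_i$ at the iterates have norm at most $K_i$. Using (4) at $x_m$, and then (11) with $y=x_{k+1}\in H_k$, we obtain

$$f_i(x_m)\le f_i(x_k)+K_i\|x_k-x_m\|\le\frac{K_i}{\varepsilon\delta}\sum_{j=m}^{m+M_i-1}s_j\ \longrightarrow\ 0\quad(m\to+\infty). \tag{17}$$

Now fix $n$ and take $y=x_m$ in (3). The sum has finitely many nonzero terms, and its coefficients are nonnegative and independent of $m$. Therefore (17) gives

$$\limsup_{m\to+\infty}\|x_m-x_n\|_R^2\le\ell-J(x_n). \tag{18}$$

Given $\eta>0$, choose $n$ with $\ell-J(x_n)<\eta^2$. By (18), all but finitely many iterates lie within $\|\cdot\|_R$-distance $\eta$ of $x_n$. The sequence is thus Cauchy and converges strongly to some $\overline x\in\mathcal H$.

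By (17) and the continuity of each $f_i$, $\overline x\in S$. Finally, for $y\in S$, dropping the nonpositive sum in (3) and letting $n\to+\infty$ gives $\|y-\overline x\|_R^2\le J(y)-J(\overline x)$. Hence $\overline x$ is the unique solution of (2). ∎
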